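# Learning Fixed-Size Decision-Tree Invariants of Convex Loops over Fixed Attributes in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Neider, Madhusudan and Roth gave a decision-tree learner that, with any honest teacher in the ICE model, eventually finds an invariant whenever one is expressible. It can need $m$ rounds to discover a threshold $m$, even for a loop that only increments a counter. We give a learner that keeps this convergence guarantee, takes polynomial time per round, and has an exponentially better dependence on $m$ for loops with a convex transition relation. If the number of attributes and the number of leaves of the invariant are fixed, it needs $(\log m)^{O(1)}$ rounds, where $m$ bounds the invariant's thresholds. The bound allows any honest teacher and arbitrary initial and bad states, and is independent of the program's coefficients and the size of the counterexamples. We also give a round bound that is polynomial in all parameters, without a time bound, for loops over known linear forms with constants at most $m$. Lower bounds show that the first result needs convexity and both fixed parameters.

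**Keywords** Invariant synthesis, ICE learning, decision trees, convergence, geometry of numbers

## 1. Introduction

In black-box invariant synthesis, a learner conjectures invariants for a program it cannot see, and a teacher refutes them with concrete configurations. In the ICE model [11], a refutation is a positive example, a negative example, or an implication. Each round costs a call to a verifier, so the number of rounds is the basic measure of efficiency.

**Convergence and Large Constants:** The main theorem of Garg, Neider, Madhusudan and Roth [12, Theorem 2] says that, for a fixed set of attributes, their learner converges with any honest teacher whenever some decision tree is an invariant. It gives no rate. In fact a teacher can lead their learner along the implications $(0,1),(1,2),\dots$, so that the number of rounds is exponential in the bit length of the invariant.

On unrestricted programs no learner avoids this. We show that it can be avoided when the transition relation is *convex*, meaning that it is the set of integer points of a convex set. A loop body given by a conjunction of linear inequalities is convex, whatever its coefficients. A body with several such paths becomes convex once ghost bits record the path taken.

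**Contributions:** Our first contribution is a way of choosing thresholds against implications (Sections 3 and 4). We attach a signature to every threshold vector that the convex hull of the counterexamples has not refuted. There are only polylogarithmically many signatures, and as long as an unrefuted vector exists, one with a new signature can be found efficiently.

Our second contribution is a voting scheme that handles positive and negative examples with no assumption on their geometry (Section 5). Together they give our main result, Theorem 1. For fixed $n$ and $\ell$, there is a learner over $n$ attributes that takes polynomial time per round and converges whenever a decision-tree invariant exists. If the loop is convex and has an invariant with $\ell$ leaves and thresholds in $[-m,m]$, it converges in $(\log m)^{O(1)}$ rounds. The exponent depends on $n$ and $\ell$ and is large, so this is a complexity result; we report no implementation.

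Our third contribution removes the fixed parameters for loops built from $k$ known linear forms with unknown constants in $[-m,m]$, such as octagonal loops (Section 6). Here $O(k^2\log m+k\ell\log(nm))$ rounds suffice, though we do not bound the learner's time.

Finally, we show that Theorem 1 needs convexity, that its bound cannot be made polynomial in $\log m$ together with either $n$ or $\ell$, and that its exponent must grow (Section 7).

**Related Work** Convergent ICE learners appear in [11, 12] and, for Horn counterexamples, in [7]. Their convergence proofs exhaust growing finite sets of hypotheses. Xu, He and Wang [19] reduce the number of rounds empirically by having the teacher return intervals, and Bouajjani, Boutglay and Habermehl [4] generate attributes from the sample.

Feldman et al. [8] prove exponential query lower bounds for propositional systems. Polynomial upper bounds for propositional decision-tree invariants are known under a reachability assumption called the fence condition, using bounded model checking queries [9, 10]. We know of no earlier bound polylogarithmic in the thresholds for linear loops with an ordinary ICE teacher.

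The closest work in technique comes from optimization. Bei, Chen and Zhang [3] solve real linear programs with hidden constraints in fixed dimension, from the indices of violated constraints. Kannan [14] and Eisenbrand and Shmonin [6] decide $\forall\exists$ integer sentences in fixed dimension when the constraints are given explicitly.

We borrow three ideas. Branching along flat directions is due to Lenstra [16]. Reflecting one integer point through another with comparable slacks is due to Hayes and Larman [13]; see also [5]. Conjecturing a majority vote is the idea of the halving algorithm [1, 17].

## 2. Background: Decision Trees, Teachers and Convex Loops

We have $n$ integer-valued attributes, with Boolean attributes taking the values 0 and 1, and we identify a configuration with its attribute vector in $\mathbb Z^n$. A *program* consists of sets $\mathit{Init},\mathit{Bad}\subseteq\mathbb Z^n$ and a transition relation $T\subseteq\mathbb Z^{2n}$. An *invariant* is a set that contains $\mathit{Init}$, avoids $\mathit{Bad}$, and is closed under $T$.

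Decision trees have tests $x_i\le c$ with $c\in\mathbb Z$. An *$(\ell,m)$-invariant* is an invariant given by a tree with at most $\ell$ leaves and thresholds in $[-m,m]$. We assume $\ell,m\ge2$.

The teacher accepts a conjecture if it is an invariant, and otherwise returns a counterexample that the conjecture violates. The teacher is *honest* if its positive examples lie in every invariant, its negative examples lie in none, and its implications belong to $T$. The *sample* is the set of counterexamples received so far.

We write ICE-DT for Algorithm 3 of [12]. It returns a tree consistent with the sample whose largest absolute threshold is as small as possible. For a given bound on thresholds, [12] finds a consistent tree or rules one out in polynomial time. We find the least bound by bisection, so ICE-DT takes time polynomial in the bit length of the sample.

**Example 1.** Let $n=1$, $\mathit{Init}=\{0\}$, $T=\{(i,i+1):i<m\}$ and $\mathit{Bad}=\{x:x>m\}$. The teacher returns the example $0$ or $m+1$ whenever it is misclassified. Suppose the implications so far are $(0,1),\dots,(j-1,j)$, with $j<m$. Since $x\le j$ is consistent, ICE-DT returns a tree that is constant on $x>j$. If this tree contains $0$ and omits $m+1$, then it contains $j$ and omits $j+1$, and the teacher returns $(j,j+1)$. So ICE-DT needs at least $m$ rounds. ⌟

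**Definition 1 (Convex loop).** *A set $X\subseteq\mathbb Z^k$ is* convex *if $X=\operatorname{conv}(X)\cap\mathbb Z^k$. A program is a* convex loop *if $T$ is convex.*

If the attributes are integer linear forms that include all program variables, as the default attributes of [12] do, convexity over the variables implies convexity over the attributes.

**Recording Branches** Suppose $T$ is a union of $N$ convex relations, called *branches*. Index them as $T_g$ with $g\in\Gamma=\{0,1\}^{\lceil\log_2N\rceil}$, adding empty branches if necessary. As is standard in integer programming, add $g$ to the configuration. Allow the step $(g,x)\to(g',y)$ when $g,g'\in\Gamma$ and $(x,y)\in T_{g'}$, and use $\Gamma\times\mathit{Init}$ and $\Gamma\times\mathit{Bad}$.

The new program is a convex loop, because an integral convex combination of 0/1 vectors equals every vector that has positive weight in it. An invariant of the old program is one of the new program. Conversely, an invariant $I$ of the new program gives the invariant $\{x:(g,x)\in I\text{ for some }g\in\Gamma\}$ of the old one.

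**Tools** We use three published results.

- *Flatness* [15]. A convex body in $\mathbb R^k$ with no integer point has width $O(k^2)$ in some nonzero integer direction. The width in direction $w$ is the maximum of $w\cdot x$ minus its minimum.
- *Integer programming* [16]. Mixed-integer linear programs with a fixed number of variables are solvable in polynomial time.
- *Counting projections* [2, Theorems 1.7 and 2.6]. In fixed dimension, the size of a coordinate projection of the set of integer points of a rational polytope is computable in polynomial time.

## 3. Certifying that a Polytope Has No Integer Point

A threshold vector will be unrefuted exactly when a certain polytope has no integer point. In this section we define certificates for that property, and show that two similar certificates yield a third one that is at least as good. All polytopes here are nonempty and rational, and we call one *free* if it has no integer point.

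The *level* of $t>0$ is $\operatorname{lev}(t)=\lfloor\log_2t\rfloor$, and $\operatorname{lev}(0)=-\infty$. The *scale* of a number $t>0$ of level $e$ is
$$\big(e,\ \operatorname{lev}(t-2^e),\ \operatorname{lev}(2^{e+1}-t)\big),$$
and $0$ has a scale of its own. We need two facts.

- **(S1)** If $t,t'\ge0$ have the same level, then $2t'-t\ge0$, strictly if $t'>0$.
- **(S2)** If $t,t'>0$ have the same scale, then $2t'-t$ is positive and has the level of $t'$.

The first is immediate. The second follows by applying the first to the distances from $2^e$ and $2^{e+1}$.

Let $K\subseteq\mathbb R^k$ be a polytope. Write $\operatorname{lin}K$ for the linear span of $K-K$ and $\omega_K(w)$ for the width of $K$ in direction $w$. For each primitive $w\in\mathbb Z^k$, fix a unimodular matrix $U_w$ with first row $w$, computed from $w$ alone in polynomial time. The *slice* of $K$ at height $j$ is $\{y\in\mathbb R^{k-1}:(j,y)\in U_wK\}$.

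**Definition 2 (Admissible direction).** *If $\dim K=k$, a nonzero $w\in\mathbb Z^k$ is* admissible *if it minimizes $\operatorname{lev}\omega_K(w)$. If $\dim K<k$, there is one admissible direction: a primitive vector orthogonal to $\operatorname{lin}K$, chosen by a fixed polynomial-time rule that depends only on this subspace.*

Admissible directions are primitive, since dividing by a common factor would lower the level of a positive width.

**Definition 3 (Certificate).** *A* certificate *for a free polytope $K$ consists of an admissible direction $w$ and, recursively, a certificate for each nonempty slice at an integer height. Let $\alpha,\beta$ be the minimum and maximum of $w\cdot x$ on $K$, and put*
$$a=\lceil\alpha\rceil-1,\qquad b=\lfloor\beta\rfloor+1,\qquad g^-=\alpha-a,\qquad g^+=b-\beta .$$
*The* gaps *$g^-,g^+$ lie in $(0,1]$, and there are $r=b-a-1$ slices, at heights $a+1,\dots,a+r$.*

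*The* type *of the certificate lists $\dim K$, $r$, the vector $w\bmod 6$, the scales of $\omega_K(w),g^-,g^+$, and the types of the slice certificates in order. Its* rank *is*
$$\big(\dim K,\ \operatorname{lev}\omega_K(w),\ r,\ -\operatorname{lev}g^-,\ -\operatorname{lev}g^+,\ \rho_1,\dots,\rho_r\big),$$
*where $\rho_i$ is the rank of the $i$-th slice certificate. Ranks are ordered lexicographically.*

The slices of a free polytope at integer heights are free or empty, and no polytope in $\mathbb R^0$ is free. So every free polytope has a certificate. The type determines the rank.

**Lemma 1 (Reflection).** *Let $A,B,C\subseteq\mathbb R^k$ be polytopes with $\frac12(A+C)\subseteq B$. Suppose $A$ and $B$ are free and have certificates of the same type, with rank $\rho$. Then $C$ is free and has a certificate of rank at most $\rho$. If also $\frac12(z+C)\subseteq B$ for some $z\in\mathbb Z^k$, then $C$ has a certificate of rank less than $\rho$.*

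*Proof of Lemma 1.* We use induction on $k$; the case $k=0$ is vacuous. Subscripts indicate the polytope. The inclusion gives $\operatorname{lin}A,\operatorname{lin}C\subseteq\operatorname{lin}B$ and $\omega_A+\omega_C\le2\omega_B$.

*The two directions agree.* If $\dim A=\dim B<k$, then $\operatorname{lin}A=\operatorname{lin}B$, so $w_A=w_B$. Otherwise let $e$ be the common level of the two widths. Then
$$\omega_A(w_A-w_B)\le\omega_A(w_A)+2\omega_B(w_B)<6\cdot2^e .$$
So $A$ has width less than $2^e$ in the integer direction $(w_A-w_B)/6$. As $w_A$ is admissible, this vector is zero. Write $w=w_A=w_B$, and measure $C$ along $w$ as well.

*The polytope $C$ is free.* Put $a=2a_B-a_A$ and $b=2b_B-b_A$, so that $b-a=r+1$. The inclusion gives $\alpha_A+\alpha_C\ge2\alpha_B$ and $\beta_A+\beta_C\le2\beta_B$. Hence
$$\alpha_C-a\ge2g_B^--g_A^-,\qquad b-\beta_C\ge2g_B^+-g_A^+ . \tag{1}$$
By (S2), the right-hand sides are positive and have the levels of $g_B^-$ and $g_B^+$. Thus an integer point of $C$ would have height $a+i$ for some $1\le i\le r$.

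Let $A_i,B_i,C_i$ be the slices at heights $a_A+i$, $a_B+i$ and $a+i$. The second height is the average of the other two, so $\frac12(A_i+C_i)\subseteq B_i$. By induction, $C_i$ is empty or free. Hence $C$ is free.

*The rank does not increase.* If $\dim C<\dim B$, every certificate for $C$ has rank less than $\rho$, and both claims hold. So assume the dimensions are equal.

If they are less than $k$, then $\operatorname{lin}C=\operatorname{lin}B$, so $w$ is admissible for $C$ and both widths are zero. If they equal $k$, then $\omega_C(w)\le2\omega_B(w)-\omega_A(w)$, and the latter has level $e$ by (S2). Either the admissible widths of $C$ have level less than $e$, and again both claims hold, or $w$ is admissible for $C$ with level $e$.

It remains to consider certificates for $C$ with direction $w$, whose ranks agree with $\rho$ in the first two entries. By (1), $a_C\ge a$ and $b_C\le b$. If either inequality is strict, $C$ has fewer than $r$ slices and both claims hold. Otherwise $a_C=a$ and $b_C=b$. Then (1) shows that the levels of the gaps are at least those of $B$, and induction gives each $C_i$ a certificate of rank at most $\rho_i$. So no entry of the rank increases.

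*The point $z$ improves an entry.* In this remaining case, suppose $\frac12(z+C)\subseteq B$. If $w\cdot z\le a_A$, then $2\alpha_B\le a_A+\alpha_C$. This says $g_C^-\ge2g_B^-$, so the level of this gap increases. The case $w\cdot z\ge b_A$ is symmetric. Otherwise $U_wz=(a_A+i,y)$ with $1\le i\le r$ and $y\in\mathbb Z^{k-1}$. Then $\frac12(y+C_i)\subseteq B_i$, and induction gives $C_i$ a certificate of rank less than $\rho_i$. □

Next we count types. Call a polytope *$q$-rational* if it is the convex hull of finitely many points $p$, each having a positive integer $q_p\le q$ with $q_pp$ integral. Numerators are unrestricted. This is why our round bound will not depend on the size of the counterexamples.

**Lemma 2.** *Fix $D\ge2$. For $q\ge2$, the certificates of free $q$-rational polytopes in $\mathbb R^D$ have $O((\log q)^\gamma)$ types, where $\gamma=D^{O(D)}$. A certificate of least rank for a free polytope in $\mathbb R^D$ can be computed in polynomial time.*

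*Proof of Lemma 2.* By flatness, all widths in a certificate are at most some $F=O(D^2)$, with $F\ge1$. So each node has at most $F+1$ slices, and a certificate has at most $\nu=D^{O(D)}$ nodes.

Let $K$ be $q$-rational. Its intersection with the hyperplane $w\cdot x=j$ is the convex hull of its generators on that hyperplane and of the points
$$\frac{(w\cdot p'-j)\,p+(j-w\cdot p)\,p'}{w\cdot p'-w\cdot p},$$
where $p,p'$ are generators with $w\cdot p<j<w\cdot p'$. Such a point becomes integral when multiplied by the positive integer $q_pq_{p'}(w\cdot p'-w\cdot p)\le Fq^2$. Since $U_w$ is integral, the slices are $Fq^2$-rational.

The depth is at most $D$, so every width and gap in the certificate is a rational in $[0,F]$ with denominator $q^{O(1)}$. Each entry of its scale therefore takes $O(\log q)$ values. The other data in a type take boundedly many values. This proves the count, with $\gamma=9\nu$.

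For the algorithm, consider a full-dimensional polytope. Two admissible directions that agree modulo 6 are equal, since otherwise one sixth of their difference would give a width of smaller level. So all admissible directions are found by minimizing the width over each nonzero residue class modulo 6. Each minimization is a mixed-integer program in fixed dimension, with one constraint per ordered pair of vertices. In lower dimension the direction is given by the fixed rule. We recurse on the slices of each admissible direction and keep the best result. The recursion has bounded depth and branching. □

## 4. Choosing Thresholds against Implications

We now isolate the treatment of implications as a game. Let $G=\prod_{i=1}^s[l_i,h_i]$ be a box of integer points inside $[-M,M]^s$, with $M\ge2$. A player proposes points $c\in G$, and an opponent answers each with an arbitrary *reply* $z\in\mathbb Z^D$. In Section 5, $c$ will be a threshold vector and $z$ will encode an implication that refutes it.

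Let $Q$ be the convex hull of the pairs $(c,z)$ so far, and let $Q_c=\{z\in\mathbb R^D:(c,z)\in Q\}$. A point $c\in G$ is *open* if $Q_c$ has no integer point. The player's aim is to leave no open point.

The player first proposes the corners of $G$, after which $Q_c$ is nonempty for every $c\in G$. From then on, the *signature* of an open point $c$ consists of the levels of all $c_i-l_i$ and $h_i-c_i$, together with the type of the least-rank certificate for $Q_c$ computed by Lemma 2. A signature may change as $Q$ grows, but recorded signatures are not updated.

```
Proc Search(G)
1  Propose each corner of G.
2  while G has an open point do
3      Let c be an open point.
4      while the signature of c equals the recorded
             signature of an earlier proposal c° do
5          c ← 2c − c°.
6      Record c with its signature, and propose c.
7  Report "exhausted".
```
**Algorithm 1:** Choosing thresholds within a box.

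**Lemma 3.** *Fix $s$ and $D$. Whatever the replies, Algorithm 1 reports "exhausted" after $O((\log M)^{2s+\gamma})$ proposals. Each proposal, and the final report, takes time polynomial in $\log M$ and the length of the replies.*

*Proof of Lemma 3.* Let $(c_t,z_t)$ be the pairs so far. The polytope $Q_c$ is the image of
$$\Big\{\lambda\ge0:\ \sum_t\lambda_t=1,\ \sum_t\lambda_tc_t=c\Big\}$$
under the integral map $\lambda\mapsto\sum_t\lambda_tz_t$. By Cramer's rule, the coordinates of each vertex of this set have a common denominator at most $q=(s+1)!\,M^s$. So $Q_c$ is $q$-rational, and by Lemma 2 there are $O((\log M)^{2s+\gamma})$ possible signatures.

Consider Line 5, and put $u=2c-c^\circ$. By (S1), $u\in G$. Let $A$ be the polytope $Q_{c^\circ}$ as it was when $c^\circ$ was recorded, and let $z$ be the reply to $c^\circ$. The current $Q$ contains $\{c^\circ\}\times A$ and $(c^\circ,z)$. Since $c$ is the midpoint of $c^\circ$ and $u$, convexity gives
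$$\tfrac12(A+Q_u)\subseteq Q_c,\qquad\tfrac12(z+Q_u)\subseteq Q_c .$$
By Lemma 1, $u$ is open, and its least rank is smaller than that of $c$.

A signature determines the least rank, so one execution of the inner loop meets each signature at most once. It ends at an open point whose signature has not been recorded. Hence the number of signatures bounds both the length of the inner loop and the number of proposals in Line 6.

Finally, the points of a sub-box that are not open form the projection of the integer points of a polytope. We can count them by [2], so bisection finds an open point, or shows there is none, in polynomial time. □

## 5. Fast Convergent Learning of Decision Trees

A *template* $\tau$ is a decision tree whose thresholds are left unspecified. Let it have $\ell$ leaves and $s=\ell-1$ inner nodes, where node $i$ tests $x_{\sigma(i)}\le c_i$. We write $\tau[c]$ for the tree with threshold vector $c\in\mathbb Z^s$. Give the leaves distinct codes in $\{0,1\}^{\lceil\log_2\ell\rceil}$.

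Suppose an implication $(x,y)\in T$ refutes $\tau[c]$, so that $x$ reaches a true leaf $\pi$ and $y$ reaches a false leaf $\pi'$. We *encode* it as the reply $z=(x,y,\pi,\pi')$ to $c$. Thus $D=2n+2\lceil\log_2\ell\rceil$.

**Lemma 4.** *If $T$ is convex, $\tau[c^*]$ is closed under $T$, and all replies are encoded implications, then $c^*$ stays open.*

*Proof of Lemma 4.* Suppose an integer point $(c^*,x,y,\pi,\pi')$ is a convex combination, with positive weights, of pairs $(c_t,z_t)$. Codes are 0/1 vectors, so all these replies carry the codes $\pi,\pi'$.

Reaching a given leaf is a conjunction of conditions $x_{\sigma(i)}\le c_i$ or $x_{\sigma(i)}\ge c_i+1$. These are linear in $(c,x)$ and so are preserved by convex combinations. Hence in $\tau[c^*]$ the point $x$ reaches the true leaf $\pi$, and likewise $y$ reaches the false leaf $\pi'$. By convexity $(x,y)\in T$, a contradiction. □

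This argument does not apply to positive and negative examples, since $\mathit{Init}$ and $\mathit{Bad}$ are arbitrary. We would like such an example to eliminate a whole box of threshold vectors. It can fail to do so only if one of its coordinates falls inside the corresponding interval of the box. We therefore let $2s+1$ boxes with different intervals vote, so that an example can fall inside at most $s$ of them.

For a given $h\ge1$, we maintain for each node $i$ a partition of the integer interval $[-2^h,2^h-1]$ into intervals. A *cell* is a product of one interval from each partition. An interval is *long* if it has at least two elements. Two cells *overlap* if, for some $i$, they have the same $i$-th interval and it is long. A cell overlaps itself unless it is a single point.

Each *live* cell runs its own copy of Algorithm 1, whose current proposal stands until it gets a reply.

```
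Proc Vote(τ, h)
1  Start with trivial partitions and one live cell.
2  while some cell is live do                        (one pass)
3      Greedily build a sequence G_1,…,G_r of pairwise
       non-overlapping live cells, repetitions allowed, until
       r = 2s+1 or the sequence cannot be extended.
4      if r ≤ 2s then
5          Halve every long interval of G_1,…,G_r in its partition.
           All cells inside live cells are live and start afresh.
6      else if Search(G_j) is exhausted for some j then kill G_j.
7      else
8          Let c^j be the current proposal of Search(G_j).
           Conjecture the majority of τ[c^1],…,τ[c^(2s+1)].
9          On an implication, pick j such that it refutes τ[c^j],
           and give its encoding to Search(G_j) as the reply.
10         On a positive or negative example, kill a cell G_j such
           that τ[c] misclassifies it for every c in G_j.
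11 Fail.
```
**Algorithm 2:** Learning the thresholds of a template.

The conjecture in Line 8 is a decision tree with at most $\ell^{2\ell-1}$ leaves, obtained by stacking the voters.

**Lemma 5.** *Fix $n$ and $\ell$. Algorithm 2 is well defined and makes $O(h^\kappa)$ passes, where $\kappa=(n+\log\ell)^{O(n+\log\ell)}$. It does not fail if the teacher is honest, $T$ is convex, and $\tau[c^*]$ is an invariant for some $c^*\in[-2^h,2^h-1]^s$.*

*Proof of Lemma 5.* In Line 9, a majority of the voters contain $x$ and a majority omit $y$, so some voter does both.

In Line 10, at least $s+1$ voters misclassify the example $x$. The test $x_{\sigma(i)}\le c_i$ is constant on every interval of the $i$-th partition, except possibly one that contains both $x_{\sigma(i)}-1$ and $x_{\sigma(i)}$. That interval is long, so it is the $i$-th interval of at most one member of the sequence. Hence, for all but at most $s$ members, every test on $x$ is constant throughout the cell. One of the mistaken voters comes from such a cell, as required.

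When Line 5 is reached, the sequence cannot be extended, so every live cell overlaps some $G_j$. Thus every live cell is at least halved. The first cell has $2^{s(h+1)}$ points, so Line 5 runs at most $s(h+1)$ times. Each time, a partition gains at most $2s$ intervals. There are therefore $O(h^s)$ cells at any moment, and $O(h^{s+1})$ searches are started in total.

Every other pass kills a cell, delivers a reply, or ends in acceptance. By Lemma 3 there are $O(h^{3s+1+\gamma})$ passes. Since $s<2^D$, the exponent is $D^{O(D)}$.

For the last claim, the cell containing $c^*$ is not killed in Line 6, by Lemma 4. It is not killed in Line 10, by honesty. □

The full learner runs a background process that calls $\mathrm{Vote}(\tau,h)$ for $h=1,2,\dots$ and, for each $h$, for all templates with $\ell$ leaves in turn. In every even round it advances this process by one pass.

If that pass produces a conjecture consistent with the sample, the learner submits it and hands the teacher's answer to the process. If the conjecture is inconsistent, the learner hands over a stored counterexample that it violates. In every round in which no conjecture of the process is submitted, the learner submits the tree of ICE-DT.

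We can now state the main result.

**Theorem 1.** *Fix $n$ attributes and an integer $\ell\ge2$. The learner above conjectures only decision trees consistent with the sample, and each round takes time polynomial in the length of the sample. With any honest teacher:*

a) *It converges on every program that has a decision-tree invariant, of any size.*

b) *On a convex loop with an $(\ell,m)$-invariant, it converges in $O((\log m)^\kappa)$ rounds, where $\kappa=(n+\log\ell)^{O(n+\log\ell)}$ and the implied constant depends only on $n$ and $\ell$. Its total time is polynomial in $\log m$ and the length of the longest counterexample.*

*The learner is not given $m$. If the time bounds are dropped, it need not be given $\ell$ either.*

*Proof of Theorem 1.* Consistency holds by construction, so in round $t$ the sample contains $t-1$ distinct counterexamples. In that round $h\le t$, and a pass takes polynomial time by Lemma 3 and the bound on the number of cells.

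Part (a) follows the argument of [12]. If some invariant has thresholds in $[-m,m]$, so do all trees of ICE-DT. Only finitely many sets are defined by such trees, and a refuted set is never conjectured again. ICE-DT is used in every odd round, so the run is finite.

For Part (b), pad the invariant with redundant tests so that it has exactly $\ell$ leaves, and write it as $\tau[c^*]$. Let $h^*=\lfloor\log_2m\rfloor+1$. By Lemma 5, $\mathrm{Vote}(\tau,h^*)$ cannot fail, so a conjecture is accepted during that call at the latest. There are constantly many templates, and each is called at most $h^*$ times. So there are $O((h^*)^{\kappa+1})$ passes and at most twice as many rounds, up to an additive constant. We absorb the additional 1 into $\kappa$. The total time bound follows from the bound per round.

If $\ell$ is not given, list all templates as $\tau_1,\tau_2,\dots$ in order of size. Process $j$ runs $\mathrm{Vote}(\tau_j,h)$ for $h=1,2,\dots$ and makes one pass in each round $t\equiv2^j\pmod{2^{j+1}}$. Odd rounds still use ICE-DT. The process for the right template is slowed by a factor that depends only on $n$ and $\ell$. □

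Recording branches gives the following consequence.

**Corollary 1.** *Fix $n$, $\ell$ and $N$. Suppose $T$ is a union of $N$ branches, each a conjunction of linear inequalities with arbitrary coefficients, and the program has an $(\ell,m)$-invariant. With any honest teacher for the program with recorded branches, an invariant can be learned in $(\log m)^{O(1)}$ rounds.*

## 6. Loops over Known Linear Forms

Often the linear forms that occur in a loop come from a known list, and only the constants are unknown. In this case $n$ and $\ell$ need not be fixed.

A *guarded form* is a function on $\mathbb Z^{2n}$ that equals an integer linear form on a given rational polyhedron and is $-\infty$ elsewhere. For guarded forms $f_1,\dots,f_k$ and $u\in(\mathbb Z\cup\{\infty\})^k$, put
$$T_u=\{(x,y):f_i(x,y)\le u_i\text{ for all }i\}.$$
For example, take octagonal attributes over $d$ variables, and $N$ recorded branches, each an octagonal relation between old and new values. Guarding each form by the code of its branch gives such a description with $k=O(Nd^2)$.

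**Theorem 2.** *Suppose the learner knows $f_1,\dots,f_k$, that $T=T_{u^*}$ for an unknown $u^*$ whose finite entries lie in $[-m,m]$, and that the program has an $(\ell,m)$-invariant. There is a learner, not given $\ell$ or $m$, that converges with any honest teacher in $O(k^2\log m+k\ell\log(nm))$ rounds. The implied constant is absolute. No bound is claimed on its time or on the size of its trees.*

*Proof of Theorem 2.* A *candidate* is a pair $(u,H)$ in which $H$ is a tree closed under $T_u$. This is decidable in Presburger arithmetic. A candidate *survives* if $H$ classifies all positive and negative examples correctly and $T_u$ contains all implications. The pair formed by $u^*$ and the invariant always survives. Its binary encoding has length $\lambda=O(k\log m+\ell\log(nm))$.

In stage $j$, let $V$ be the set of surviving candidates of length at most $2^j$. When $V$ is empty, go to the next stage. Otherwise, for each $i$, let $v_i$ be the largest value of $u_i$ occurring in $V$ such that at most $|V|/2k$ candidates have $u_i<v_i$. By maximality, more than $|V|/2k$ candidates have $u_i\le v_i$.

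By a union bound, at least half of the candidates have $u\ge v$. Conjecture the set of points that lie in more than half of their trees, written as a decision tree. Each of these trees is closed under $T_v$, so the conjecture is too.

A positive or negative counterexample eliminates at least half of the voters, and hence a quarter of $V$. An implication $(x,y)$ lies outside $T_v$, so $f_i(x,y)>v_i$ for some $i$. It eliminates every candidate with $u_i\le v_i$. Thus each round removes at least a $1/(4k)$ fraction of $V$, and stage $j$ lasts $O(k2^j)$ rounds. The learner never leaves the first stage with $2^j\ge\lambda$, so the total is $O(k\lambda)$. □

## 7. Lower Bounds

We now show that the restrictions in Theorem 1(b) are needed. The bounds apply to all deterministic learners, even those that know the parameters, have unlimited time, and conjecture arbitrary sets. They use an adversary argument, as do the bounds of [8], in which one link of a long chain is missing.

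**Lemma 6.** *Let $p_0,\dots,p_L$ be configurations and let $\emptyset\ne E\subseteq\{0,\dots,L-1\}$. For each $t\in E$, let $P_t$ be a program in which $p_0$ is initial, $p_L$ is bad, and $(p_i,p_{i+1})$ is a transition for all $i\ne t$. Then every learner needs at least $|E|$ rounds on some $P_t$ with some honest teacher.*

*Proof of Lemma 6.* Every set omits $p_0$, contains $p_L$, or violates some implication $(p_i,p_{i+1})$. Answer accordingly for $|E|-1$ rounds. For some $t\in E$ the pair $(p_t,p_{t+1})$ has not been used, and all the answers are honest for $P_t$. □

The lemma also applies after recording branches, provided that step $i$ can be made by a branch with the same index in all $P_t$ with $t\ne i$.

**Theorem 3.** *Let $m\ge6$. For every deterministic learner and each row below, there are a program and an honest teacher that force the stated number of rounds. In row (d), $k\ge1$ is arbitrary.*

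| | Attributes | Transition relation | Invariant | Rounds |
|---|---|---|---|---|
| (a) | $1$ | union of two convex relations | $(2,m)$ | $>m$ |
| (b) | $O(\log m)$ | convex | $(2,m)$ | $>m$ |
| (c) | $6$ | convex | $(O(\log m),2m^2)$ | $>m$ |
| (d) | $O(k)$ | convex | $(4k,m)$ | $\ge(\log_6m)^k$ |

*Proof of Parts (a) and (b).* For $0\le t\le m$, take the initial state $0$, the bad state $m+1$, and the transitions $(i,i+1)$ with $0\le i\le m$ and $i\ne t$. Then $x\le t$ is an invariant, and Lemma 6 gives (a). For (b), make each transition a branch of its own and record branches. □

*Proof of Part (c).* For $0\le t\le m$, let $P_t$ have variables $(x,u,v,y)$, initial state $(0,0,0,0)$, and bad states $x=m+1$. Its three linear branches are:

1. if $u=2u'$ with $u'\ge1$, go to $(x,u',2v,y)$;
2. if $u=2u'+1$ with $u'\ge0$, go to $(x,u',2v,y+v)$;
3. if $u=0$ and $y\ge2tx-t^2+1$, go to $(x+1,x+1,x+1,0)$.

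The first two preserve $y+uv$. From $(x,x,x,0)$ with $0\le x\le m$, they reach $u=0$ and $y=x^2$ in $O(\log m)$ steps. The third guard then reads $(x-t)^2\ge1$. So all the programs follow one chain, and $P_t$ lacks only the step that leaves $x=t$.

An invariant consists of the states with $x<t$ together with the $O(\log m)$ states on the run from $(t,t,t,0)$. These states have distinct values of $u$ and coordinates in $[0,2m^2]$, so a tree with $O(\log m)$ leaves describes it. Record the branch in two bits and apply Lemma 6. □

*Proof of Part (d).* We use an integer polygon with logarithmically many vertices, in the manner of Rubin [18]. Split the integer points $(a,b)\in[0,m]^2$ into the two convex sets
$$X=\{a\ge\sqrt{2b^2+1}\},\qquad X'=\{a\le\sqrt2\,b\}.$$
Since $\sqrt{2b^2+1}$ is strictly convex, the solutions of $a^2-2b^2=1$ in the square are extreme points of $\operatorname{conv}X$. The formula $a+b\sqrt2=(3+2\sqrt2)^i$ gives at least $\log_6m$ of them. For every $k$-tuple $t$ of these solutions, $X^k\setminus\{t\}$ is therefore convex.

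Let $P_t$ count through $[0,m]^{2k}$ in lexicographic order, from the initial state $0$ to the bad state $(m,\dots,m)$. A step from $x$ is allowed under any of $k+1$ guards: $x\in X^k\setminus\{t\}$, or the $j$-th pair of $x$ lies in $X'$, for $j=1,\dots,k$. Every point except $t$ satisfies a guard.

Choosing a guard and the position to be incremented gives $2k(k+1)$ convex branches, which we record. The set of points lexicographically at most $t$ is an invariant. Its tree has two tests for each coordinate but the last and one for the last, so it has $4k$ leaves. Lemma 6 gives the bound. □

## 8. Conclusions

We have strengthened the convergence theorem of [12] with a rate for convex loops. For fixed attributes and a fixed number of leaves, polylogarithmically many rounds in the largest threshold suffice, with any honest teacher and polynomial time per round. Convergence is retained on all other programs that have a decision-tree invariant.

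The best exponent remains open. It is at least of order $\min(n,\ell)$ by Theorem 3(d), and at most $(n+\log\ell)^{O(n+\log\ell)}$ by Theorem 1. We also leave open the extension to Horn counterexamples [7], since a majority vote need not respect an implication with several premises.
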